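# The Price of Anarchy when Time-Inconsistent Agents Cannot Commit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Dimakis and Courcoubetis showed that their stateless mean-field congestion game has price of anarchy (PoA) 2 under power law discounting $t^{-\alpha}$, whenever a stationary equilibrium exists. Their agents keep to a plan made at time zero, although their preferences are time-inconsistent. We ask what happens when every action is decided afresh. We keep their model of congestion: rate monotone sojourn times and a mean field that is constant in time.

For *sophisticated* agents, who foresee their own later choices, a stationary equilibrium always exists. For every convex discount function $D$ that decreases to zero, the PoA of these equilibria is exactly
$$1+\sup_{t>0}\frac{\int_0^tD(s)\,ds}{t\,D(t)}.$$
For the power law this is $(2-\alpha)/(1-\alpha)$ if $\alpha<1$, and $\infty$ otherwise. If $D$ is log-convex, the formula extends to all history-dependent subgame-perfect equilibria. It is exact for an infinite horizon with finite utilities, and asymptotically exact for long finite horizons with bounded sojourn times. This extension fails by an arbitrarily large factor for convex functions uniformly close to an exponential. Finally, power law agents who underestimate their future exponent by any amount have an infinite PoA.

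## 1 Introduction

A courier who has finished a delivery must choose between a short, poorly paid job and a long, well paid one. How long each job takes depends on how many other couriers choose it. Such a market loses efficiency for two reasons: agents ignore the delays they cause to others, and they undervalue rewards that arrive late.

Courcoubetis and Dimakis [3] studied the first effect and found a PoA of 2 for agents who maximize their average reward. Li, Dimakis and Courcoubetis [9] added the second. In their game the PoA is infinite under exponential discounting. Under power law discounting it is 2 for every exponent, provided a stationary equilibrium exists. They conclude that the type of discounting matters while its parameter does not, and that time inconsistency may be benign.

The agents of [9] measure every delay from time zero. After a year of work, a power law agent therefore barely distinguishes a reward due in a minute from one due in an hour. An agent who measures delays from the *present* remains as impatient as on her first day, and wants to abandon the old plan. This raises the question we study: how much of the bound 2 is due to the power law, and how much to commitment?

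We use the standard treatment of agents who cannot commit, due to Strotz [14] and Pollak [11]. Each decision belongs to a separate *self*, and a sophisticated agent follows an equilibrium among her selves. Bayraktar and Wang [2] prove existence and approximation results for such agents in discrete-time mean-field games. Worst-case analysis of a single present-biased agent was initiated by Kleinberg and Oren [7]. Kleinberg, Oren and Raghavan [8] show that, on acyclic graphs with quasi-hyperbolic discounting, a sophisticated agent may collect an exponentially small share of the optimal reward, whereas a naive agent always collects a constant share. In the stateless game with $\alpha<1$ we find the opposite order. We know of no earlier determination of the PoA for sophisticated agents with a general discount function.

Let $L\le\infty$ bound the sojourn times, and let $\chi_L$ be the supremum of $\int_0^tD\,/\,(tD(t))$ over $t\le L$. Under the sojourn time assumption of [9], we prove the following.

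- A stationary equilibrium of sophisticated agents always exists. For convex $D$, the PoA of these equilibria is exactly $1+\chi_L$. This contains the exponential formula of [9]. For the power law, the PoA increases from 2 to $\infty$ as $\alpha$ goes from 0 to 1.
- For log-convex $D$, history-dependent strategies do no further harm. Their PoA is $1+\chi_L$ over an infinite horizon with finite utilities. Over a finite horizon $H>L$ it lies between $1+\chi_L$ and $1+\chi_LH/(H-L)$.
- Convexity cannot be dropped from the first result, and log-convexity cannot be weakened to convexity in the second.
- Under any power law, naive and partially naive agents have an infinite PoA, even without congestion.

The main difficulty is that a self controls only one action, so she cannot secure the value of any long plan. For stationary strategies we overcome this with a ratio of Gittins index type [4]. For general strategies we write the preferences of an earlier self, and those of the planner, as nonnegative combinations of the preferences of later selves. The positivity behind this goes back to Kaluza [6], and to Hawkes [5] in continuous time. Sáez-Martí and Weibull [13] use such weights to interpret discounting as altruism toward later selves. Our contribution is to turn them into a tight guarantee for every equilibrium.

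Section 2 gives the model. Sections 3 and 4 treat stationary and history-dependent strategies, and Section 5 treats naive agents. Section 6 lists open questions. The longer proofs are in the appendices.

## 2 Game Model

A mass $m$ of nonatomic agents repeatedly choose actions from $A=\{1,\dots,n\}$. Action $i$ occupies an agent for a *sojourn time* $\tau_i$ and pays $r_i\ge0$ when it ends. At least one reward is positive.

### 2.1 Sojourn Times and Discounting

Let $\mathcal U=\{\mu\in\mathbb R^n_+:\sum_i\mu_i\le m\}$, and let $\mathcal U_m$ be the subset with total mass $m$. Here $\mu_i$ is the mass engaged in action $i$. Sojourn times are given by a continuous map $\tau:\mathcal U\to(0,\infty)^n$, and action $i$ is completed at rate $x_i(\mu)=\mu_i/\tau_i(\mu)$. All our games satisfy the rate monotonicity assumption of [9].

**Assumption 1.** *If $x_i(\mu)<x_i(\mu')$, then $\tau_i(\mu)\le\tau_i(\mu')$.*

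A game is *$L$-bounded* if all its sojourn times are at most $L$. The value $L=\infty$ imposes no restriction.

A *discount function* is a continuous nonincreasing $D:(0,\infty)\to(0,\infty)$ with $D(t)\to0$ as $t\to\infty$. A self values a reward $r$ that arrives $t$ time units after *her own* decision at $rD(t)$. Define
$$I(t)=\int_0^tD(s)\,ds,\qquad \chi(t)=\frac{I(t)}{tD(t)},\qquad \chi_L=\sup_{0<t\le L}\chi(t)\in[1,\infty].$$
Thus $\chi(t)$ is the factor by which a payment gains value if it is spread evenly over $[0,t]$ instead of being made at time $t$.

Log-convexity of $D$ is the usual formalization of decreasing impatience [12]. It implies convexity, and it holds for exponential, power law and hyperbolic discounting.

### 2.2 Equilibria without Commitment

Fix the sojourn times. Under a stationary strategy $\sigma$, the actions $a_1,a_2,\dots$ are independent with law $\sigma$, and the $k$th ends at time $T_k=\tau_{a_1}+\dots+\tau_{a_k}$. The cost of postponing this reward stream by $s$ is
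$$G_\sigma(s)=\mathbb E\sum_{k\ge1}r_{a_k}\big(D(T_k)-D(T_k+s)\big).$$
This is finite even when total utility is not (Appendix A). A self who chooses $i$, while her successors use $\sigma$, gains
$$F_i(\sigma)=r_iD(\tau_i)-G_\sigma(\tau_i)$$
over following $\sigma$ herself. Precisely, $F_i(\sigma)$ is the limit, as $T\to\infty$, of the difference between the two utilities collected by time $T$. Averaging over $i$ gives
$$\sum_i\sigma(i)F_i(\sigma)=0.\tag{1}$$
For $\alpha\le1$, divergent utilities are compared in [9] by their leading order. We need the finer comparison by differences, since no single action affects the leading order.

**Definition 1.** *A distribution $\mu\in\mathcal U_m$ is a* stationary equilibrium *if $F_i(\sigma)\le0$ for all $i$, where the sojourn times are $\tau(\mu)$ and $\sigma(i)$ is proportional to $x_i(\mu)$.*

For exponential discounting this coincides with the equilibrium of [9].

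We also allow choices to depend on the agent's own past. Fix a horizon $H$. We permit $H=\infty$ when $\int_1^\infty D<\infty$, so that utilities are finite, and we permit a finite $H$ when $H>L$. A *history* $h$ is a finite sequence of actions of total duration $t_h\le H$. Action $i$ is *available* at $h$ if $t_h+\tau_i\le H$. When nothing is available, the agent leaves and a newcomer replaces her.

A strategy assigns to each history a distribution on the available actions. Let $R_h$ be the measure on $(t_h,\infty)$ that records the expected rewards following $h$. Seen from time $y$, these rewards are worth
$$V_h(y)=\int_{(y,\infty)}D(t-y)\,R_h(dt).$$
The strategy is *subgame-perfect* if
$$V_h(t_h)\ge r_iD(\tau_i)+V_{hi}(t_h)\quad\text{for every }h\text{ and every available }i.\tag{2}$$
The left side is an average of the right sides. So equality holds for each action used at $h$ with positive probability.

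**Definition 2.** *A distribution $\mu\in\mathcal U_m$ is a* subgame-perfect equilibrium *with horizon $H$ if some strategy is subgame-perfect for the sojourn times $\tau(\mu)$ and spends a share $\mu_i/m$ of its time on each action $i$.*

For finite $H$, this share is the expected time spent on $i$ divided by the expected lifetime. For $H=\infty$, it is the limit of the expected share of $[0,t]$. As in [9], the mean field is constant in time. One may think of the agents' starting dates as evenly staggered.

### 2.3 Social Optimum and Price of Anarchy

Following [9], welfare is the undiscounted reward rate $\mathrm{SW}(\mu)=\sum_ir_ix_i(\mu)$, and $\mathrm{OPT}=\max_{\mathcal U}\mathrm{SW}$. In either kind of equilibrium, $\mathrm{SW}(\mu)=mg$, where $g$ is an agent's average reward per unit time.

We write $\mathrm{PoA}^{\rm st}(D,L)$ for the supremum of $\mathrm{OPT}/\mathrm{SW}(\mu)$ over $L$-bounded games and their stationary equilibria. We write $\mathrm{PoA}^{\rm sp}_H(D,L)$ for the corresponding supremum over subgame-perfect equilibria.

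The following step, taken from the proofs in [9], separates congestion from impatience.

**Lemma 1.** *For every $\mu\in\mathcal U_m$, we have $\mathrm{OPT}\le\mathrm{SW}(\mu)+m\max_jr_j/\tau_j(\mu)$.*

*Proof.* Let $\mu^*$ be optimal. The actions with $x_i(\mu^*)\le x_i(\mu)$ contribute at most $\mathrm{SW}(\mu)$. For each other action, Assumption 1 gives $r_ix_i(\mu^*)\le\mu_i^*r_i/\tau_i(\mu)$. ∎

## 3 Stationary Strategies

### 3.1 Existence of Equilibrium

Committed agents with $\alpha>1$ may have no stationary equilibrium [9]. Sophisticated agents always have one, because all their selves face the same problem.

**Theorem 1.** *Every game has a stationary equilibrium, for every discount function.*

The proof, in Appendix A, is a standard fixed point argument. If $\int_1^\infty D<\infty$, this equilibrium is also subgame-perfect with $H=\infty$.

### 3.2 Price of Anarchy

**Theorem 2.** *If $D$ is a convex discount function, then $\mathrm{PoA}^{\rm st}(D,L)=1+\chi_L$ for every $L\in(0,\infty]$.*

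The lower bound adapts the two-action example of [9]. It needs no convexity.

**Lemma 2.** *For every discount function and every permitted horizon, both $\mathrm{PoA}^{\rm st}(D,L)$ and $\mathrm{PoA}^{\rm sp}_H(D,L)$ are at least $1+\chi_L$.*

*Proof.* Fix a finite $t\le L$, an integer $N\ge1$ and $\varepsilon\in(0,1)$. Set
$$\tau_1(\mu)=\frac tN\max\Big\{\varepsilon,\frac{\mu_1}m\Big\},\quad r_1=\frac tN,\qquad \tau_2=t,\quad r_2=\frac{t}{N\,D(t)}\sum_{k=1}^ND\Big(\frac{kt}N\Big).$$
Assumption 1 holds, because $\tau_1$ is minimal whenever $x_1$ is below its maximum $Nm/t$.

Suppose everyone always chooses action 1. A self who switches to action 2 replaces exactly $N$ short actions and leaves all later rewards in place. By the choice of $r_2$, she is indifferent. Hence $(m,0)$ is an equilibrium in both senses, and its welfare is $m$.

The distribution $(\varepsilon m,(1-\varepsilon)m)$ has welfare $m+(1-\varepsilon)mr_2/t$. As $N\to\infty$, we have $r_2/t\to\chi(t)$, also when $\chi(t)=\infty$. Let $\varepsilon\to0$ and take the supremum over $t$. ∎

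For the upper bound, let $R(t)$ be the expected reward collected by time $t$ under $\sigma$. A mixed strategy can be *front-loaded*, meaning that $R(t)>gt$ for some $t$. This happens, for example, if it occasionally picks a very long and useless action. Such a stream can be costly to postpone although its average reward is low, so it might deter a self from taking a good action. The next lemma rules this out.

**Lemma 3.** *If $D$ is convex and $F_i(\sigma)\le0$ for all $i$, then $R(t)\le gt$ for all $t\ge0$.*

*Sketch of Proof of Lemma 3 and Theorem 2.* If $\sigma$ is front-loaded, we find a threshold such that discarding all longer actions improves $R$ at every time. By (1), some shorter action is then a profitable deviation. This proves the lemma. The lemma gives $G_\sigma(s)\le gI(s)$, hence $r_j/\tau_j\le g\chi(\tau_j)$ for all $j$, and Lemma 1 applies. Appendix B contains the complete proof. ∎

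**Corollary 1.** *The stationary PoA takes the following values.*

| $D(t)$ | $L<\infty$ | $L=\infty$ |
|---|---|---|
| $t^{-\alpha}$, $0<\alpha<1$ | $\frac{2-\alpha}{1-\alpha}$ | $\frac{2-\alpha}{1-\alpha}$ |
| $t^{-\alpha}$, $\alpha\ge1$ | $\infty$ | $\infty$ |
| $1/(1+kt)$ | $1+\big(1+\frac1{kL}\big)\log(1+kL)$ | $\infty$ |
| $e^{-\beta t}$ | $1+\frac{e^{\beta L}-1}{\beta L}$ | $\infty$ |

*Proof.* For the power law, $\chi$ is constant. In the other two cases it is increasing, so $\chi_L=\chi(L)$ for finite $L$. ∎

The last row is the formula of [9], whose characteristic number thus has a meaning for every convex discount function. The first row shows that, without commitment, the exponent matters.

Power laws are also extremal. If $\chi_\infty\le M$, then $I'(t)/I(t)\ge1/(Mt)$. Hence $D(t)\ge I(1)\,t^{1/M-1}/M$ for $t\ge1$. So, up to a constant factor, no discount function with PoA at most $1+M$ decays faster than the power law with that PoA.

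## 4 History-Dependent Strategies

When strategies depend on the past, later selves can punish an earlier self for choosing a good action. We now ask how much harm such threats can do.

### 4.1 Price of Anarchy

**Theorem 3.** *Let $D$ be a log-convex discount function.*

1. *If $\int_1^\infty D<\infty$, then $\mathrm{PoA}^{\rm sp}_\infty(D,L)=1+\chi_L$ for every $L\in(0,\infty]$.*
2. *If $L<H<\infty$, then*
$$1+\chi_L\le\mathrm{PoA}^{\rm sp}_H(D,L)\le1+\chi_L\frac H{H-L}.$$

Part 2 involves only finite sums. The constant $(2-\alpha)/(1-\alpha)$ is therefore not a product of our convention for comparing divergent utilities.

The proof rests on a unanimity principle. If one reward stream is preferred to another from every vantage point $y\ge0$, then it is also preferred by any earlier self and by the planner.

**Lemma 4.** *Let $D$ be a log-convex discount function with $I(1)<\infty$. Let $P,Q$ be measures on $(0,\infty)$, finite on bounded sets, such that*
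$$\int_{(y,\infty)}D(t-y)\,P(dt)\ge\int_{(y,\infty)}D(t-y)\,Q(dt)\quad\text{for all }y\ge0.$$
*Then $\int D(s+t)\,P(dt)\ge\int D(s+t)\,Q(dt)$ for all $s>0$, and the total mass of $P$ is at least that of $Q$.*

The lemma is proved in Appendix C. It yields a guarantee for a single agent, which does not involve congestion.

**Proposition 1.** *Let $D$ be as in Lemma 4, and fix a subgame-perfect strategy. For an action $j$ with $\tau_j<H$, put $c=r_j/(\tau_j\chi(\tau_j))$. If $H<\infty$, the expected total reward is at least $c(H-\tau_j)$. If $H=\infty$, the expected reward $R(t)$ collected by time $t$ satisfies $\liminf_{t\to\infty}R(t)/t\ge c$.*

*Sketch of Proof.* A self is indifferent between the reward of action $j$ and a steady wage $c$ paid for the same duration. Suppose every self obtains at least a fraction $\lambda<1$ of the value of this wage. By Lemma 4, even the harshest continuation is worth at least that fraction to the preceding self. By choosing $j$, she obtains the full wage first and the fraction $\lambda$ afterwards. This improves $\lambda$ uniformly, so the best fraction is 1. Appendix D contains the complete proof. ∎

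*Proof of Theorem 3.* The lower bounds are Lemma 2. For the upper bounds we may assume $\chi_L<\infty$, so that $I(1)<\infty$. If $H=\infty$, Proposition 1 gives $\max_jr_j/\tau_j\le g\chi_L$. If $H<\infty$, lifetimes are at most $H$, so it gives $\max_jr_j/\tau_j\le g\chi_LH/(H-L)$. Now apply Lemma 1. ∎

### 4.2 The Role of Convexity and Log-Convexity

Call $D$ *$\eta$-close to exponential* if $e^{-\beta t}\le D(t)\le e^{-\beta t}+\eta$ for all $t$. For such a function,
$$\chi_L\le\frac{e^{\beta L}-1}{\beta L}+\eta e^{\beta L},$$
which stays bounded as $\eta\to0$.

**Proposition 2.** *Fix $\beta>0$, $L<\infty$ and $\eta>0$.*

1. *Some discount function that is $\eta$-close to exponential has $\mathrm{PoA}^{\rm st}(D,L)\ge1/\eta$.*
2. *Some convex, integrable discount function that is $\eta$-close to exponential has $\mathrm{PoA}^{\rm sp}_\infty(D,L)\ge1/\eta$.*

*Both bounds are achieved by games with constant sojourn times.*

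The proof is in Appendix E. In part 2, the agent must sit through long idle spells to reach profitable ones, and any deviation sends her back to the start. Each of several widely separated time scales lowers her average reward further. By Theorem 2, the stationary PoA of the same discount function remains bounded as $\eta\to0$.

## 5 Naive Agents

A *naive* agent computes an optimal infinite plan at every decision and carries out its first action. Plans are compared by differences, as in Section 2.2.

Partial naivety was introduced by O'Donoghue and Rabin [10]. Here a *partially naive* agent discounts by $t^{-\alpha}$ but believes that her successors discount by $t^{-\hat\alpha}$, where $\hat\alpha<\alpha$. She best responds to a stationary equilibrium for $t^{-\hat\alpha}$.

**Proposition 3.** *Let $0<\hat\alpha<\alpha$, $L>0$ and $\eta>0$. There is an $L$-bounded game with two actions and constant sojourn times in which naive agents generate welfare at most $\eta\,\mathrm{OPT}$. The same holds for partially naive agents, for a suitable choice of the equilibrium they believe in.*

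The proof is in Appendix F. A similar discontinuity at exact sophistication was found for costs on graphs in [8].

## 6 Conclusions

For power law discounting with $0<\alpha<1$, the PoA is 2 for committed agents [9], $(2-\alpha)/(1-\alpha)$ for sophisticated agents, and $\infty$ for naive agents. The independence of the exponent found in [9] is thus a consequence of commitment. For sophisticated agents with decreasing impatience, the single number $\chi_L$ governs the loss, even when strategies depend on the past.

We have not shown that every game has an equilibrium for a finite horizon. The obstacle is that the set of available actions depends discontinuously on the sojourn times. It would also be interesting to find $\mathrm{PoA}^{\rm sp}_\infty(D,L)$ for convex $D$ that is not log-convex, and to treat random sojourn times.

## Appendix A. Proof of Theorem 1

Let $\tau_{\min}>0$ be the smallest sojourn time on $\mathcal U$. Completion times are at least $\tau_{\min}$ apart, so each point lies in at most $1+s/\tau_{\min}$ of the intervals $(T_k,T_k+s]$. Integrating this count against $-dD$ gives
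$$\sum_{k\ge K}\big(D(T_k)-D(T_k+s)\big)\le(1+s/\tau_{\min})\,D(K\tau_{\min}).$$
Hence the series defining $G_\sigma(s)$ converges, uniformly in $\sigma$, in the sojourn times and in bounded $s$.

The difference of truncated utilities in Section 2.2 equals $r_iD(\tau_i)$, minus the terms of this series with $T_k\le T-\tau_i$, minus a remainder of order $D(T-\tau_i)$. It therefore tends to $F_i(\sigma)$, as claimed there.

Each term of the series is continuous in $(\sigma,\tau,s)$. So the gains $F_i$, evaluated as in Definition 1, are continuous functions of $\mu\in\mathcal U_m$. Map $\mu$ to the set of distributions in $\mathcal U_m$ supported on the maximizers of $F_i$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem gives a fixed point. There $\sigma$ is supported on the maximizers, and (1) shows that the maximum is 0. ∎

## Appendix B. Proofs of Lemma 3 and Theorem 2

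Since $D$ is convex, $t\mapsto D(t)-D(t+s)$ is nonincreasing. It is also continuous and tends to zero. So it equals $\nu_s([t,\infty))$ for an atomless measure $\nu_s$ on $(0,\infty)$, and Tonelli's theorem gives
$$G_\sigma(s)=\int R(t)\,\nu_s(dt).\tag{3}$$
A positive convex function that tends to zero is strictly decreasing. Hence $\nu_s((\theta,\infty))>0$ for all $\theta,s>0$.

*Proof of Lemma 3.* Let $(r,\tau)$ be the reward and sojourn time of an action drawn from $\sigma$. Then $g=\mathbb Er/\mathbb E\tau$ and
$$R(t)=\mathbb E\big[(r+R(t-\tau))\,\mathbf 1_{\tau\le t}\big].\tag{4}$$
Define
$$M=\max_{\theta>0}\frac{\mathbb E[r\,\mathbf 1_{\tau\le\theta}]}{\mathbb E\min(\tau,\theta)}.$$
The numerator changes only at values taken by $\tau$, and the denominator is nondecreasing. So the maximum is attained at such a value, which we call $\theta$. Induction on $\lfloor t/\tau_{\min}\rfloor$ in (4) gives
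$$R(t)\le M\,\mathbb E\min(\tau,t)+M\,\mathbb E(t-\tau)_+=Mt.\tag{5}$$
It remains to show $M\le g$.

Suppose $M>g$. Then $q=\mathbb P(\tau>\theta)$ lies in $(0,1)$. Let $\sigma'$ be $\sigma$ conditioned on $\tau\le\theta$, and define $R'$, $g'$ and $\mathbb E'$ accordingly. Since $\mathbb E[\tau\mathbf 1_{\tau\le\theta}]<\mathbb E\min(\tau,\theta)$, we have $g'>M$.

For $t\ge\theta$, stop $\sigma'$ at its first completion strictly after time $t-\theta$. This completion occurs by time $t$, so Wald's identity gives
$$R'(t)\ge g'\,(t-\theta)_+.\tag{6}$$

Next consider the contribution of the long actions to (4),
$$S(t)=\mathbb E\big[(r+R(t-\tau))\,\mathbf 1_{\theta<\tau\le t}\big].$$
It vanishes for $t\le\theta$. For $t>\theta$, the maximality of $\theta$ gives
$$\mathbb E[r\,\mathbf 1_{\theta<\tau\le t}]\le M\,\mathbb E\big[\min(\tau,t)-\min(\tau,\theta)\big]=M\,\mathbb E\big[(\min(\tau,t)-\theta)\mathbf 1_{\tau>\theta}\big].$$
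By (5), the rest of $S(t)$ is at most $M\,\mathbb E[(t-\tau)_+\mathbf 1_{\tau>\theta}]$. Adding the two bounds gives $S(t)\le qM(t-\theta)$. With (6), this shows that $S(t)\le qR'(t)$ for all $t$, strictly for $t>\theta$.

A second induction on $\lfloor t/\tau_{\min}\rfloor$ now yields
$$R(t)=(1-q)\,\mathbb E'\big[(r+R(t-\tau))\mathbf 1_{\tau\le t}\big]+S(t)\le(1-q)R'(t)+S(t)\le R'(t),$$
strictly for $t>\theta$. By (3), $G_\sigma(s)<G_{\sigma'}(s)$ for all $s>0$. Applying (1) to $\sigma'$, we obtain
$$\sum_i\sigma'(i)F_i(\sigma)>\sum_i\sigma'(i)F_i(\sigma')=0.$$
This contradicts the hypothesis that $F_i(\sigma)\le0$ for all $i$. ∎

*Proof of Theorem 2.* By Lemma 2, only the upper bound remains, and we may assume $\chi_L<\infty$. In a stationary equilibrium, (3) and Lemma 3 give
$$r_jD(\tau_j)\le G_\sigma(\tau_j)\le g\int t\,\nu_{\tau_j}(dt)=g\int_0^\infty\big(D(t)-D(t+\tau_j)\big)\,dt=gI(\tau_j).$$
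So $r_j/\tau_j\le g\chi_L$ for every $j$. Lemma 1 then gives $\mathrm{OPT}\le(1+\chi_L)\,mg$. ∎

## Appendix C. Proof of Lemma 4

Let $B(t)=D(s+t)$ or $B\equiv1$. In both cases $B$ is positive, continuous, nonincreasing and log-convex on $[0,\infty)$, and $B/D$ is nondecreasing. We must show that $\int B\,dP\ge\int B\,dQ$. Extend $D$ and $I$ by zero to $t\le0$. We first construct a measure $\kappa\ge0$ on $[0,\infty)$ such that
$$B(t)=\int D(t-y)\,\kappa(dy)\quad\text{for almost every }t>0.\tag{7}$$

Fix $\delta\in(0,1]$. For $l\ge0$, put $d_l=D((l+1)\delta)$ and $b_l=B((l+1)\delta)$. Define $c_0,c_1,\dots$ recursively by $b_l=\sum_{k\le l}c_kd_{l-k}$. Then $c_0>0$. Suppose $c_0,\dots,c_l\ge0$. The ratios $d_{k+1}/d_k$ and $b_k/d_k$ are nondecreasing in $k$, so
$$\sum_{k\le l}c_kd_{l+1-k}\le\frac{d_{l+1}}{d_l}\,b_l\le b_{l+1}.$$
Hence $c_{l+1}\ge0$, and all the coefficients are nonnegative.

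Let $\kappa_\delta$ have mass $c_k$ at $k\delta$. Put $D_\delta(t)=D(\delta\lceil t/\delta\rceil)$ and $B_\delta(t)=B(\delta\lceil t/\delta\rceil)$. The recursion says that
$$B_\delta(t)=\int D_\delta(t-y)\,\kappa_\delta(dy)\quad\text{for all }t>0.$$
In particular, $\kappa_\delta([0,t))\le B(0)/D(t+1)$. So $\kappa_\delta$ converges vaguely to a measure $\kappa$ along some sequence $\delta\to0$.

Let $I_\delta$ be the primitive of $D_\delta$ that vanishes on $t\le0$. Integrating the last display gives $\int_0^tB_\delta=\int I_\delta(t-y)\,\kappa_\delta(dy)$. We have $0\le I-I_\delta\le I(\delta)\to0$. Also, $y\mapsto I(t-y)$ is continuous with compact support in $[0,\infty)$. Passing to the limit gives $\int_0^tB=\int I(t-y)\,\kappa(dy)$ for every $t$. By Tonelli's theorem, the two sides of (7) have the same integral over every interval $(0,t)$. This proves (7).

Since $P$ and $Q$ may have atoms, we must avoid the null set $Z$ on which (7) fails. By Tonelli's theorem, $(P+Q)(Z+\varepsilon)=0$ for almost every $\varepsilon>0$. For such an $\varepsilon$, apply the hypothesis at $y+\varepsilon$ and integrate against $\kappa(dy)$. This gives
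$$\int_{(\varepsilon,\infty)}B(t-\varepsilon)\,P(dt)\ge\int_{(\varepsilon,\infty)}B(t-\varepsilon)\,Q(dt).$$
Monotonicity and log-convexity give $B(t)\le B(t-\varepsilon)\le B(t)B(0)/B(\varepsilon)$ for $t>\varepsilon$. Therefore
$$\frac{B(0)}{B(\varepsilon)}\int B\,dP\ge\int_{(\varepsilon,\infty)}B\,dQ.$$
Let $\varepsilon\to0$ through such values. ∎

## Appendix D. Proof of Proposition 1

We may assume $r_j>0$. Note that $cI(\tau_j)=r_jD(\tau_j)$. Let $Q$ be $c$ times Lebesgue measure on $(0,H-\tau_j)$. For $y\ge0$, put
$$w(y)=\int_{(y,\infty)}D(t-y)\,Q(dt)=c\,I\big((H-\tau_j-y)_+\big).$$
The function $w$ is nonincreasing, and $0<w(0)<\infty$ for every permitted horizon. Let $\lambda$ be the largest number in $[0,1]$ such that $V_h(t_h)\ge\lambda w(t_h)$ for all histories $h$.

*Step 1: the bound also holds between decisions.* We claim that
$$V_h(y)\ge\lambda w(y)\quad\text{for all }h\text{ and all }y\ge t_h.\tag{8}$$
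We may assume $w(y)>0$, so that $y<H-\tau_j$. An agent who starts from $h$ has then not left by time $y$, because $j$ is available at all earlier decisions.

Condition on the action $i$ in progress at time $y$ and on the history $h'$ at which it was chosen. Thus $t_{h'}\le y<t_{h'}+\tau_i$. Seen from $y$, the remaining rewards have conditional expected value
$$r_iD(t_{h'}+\tau_i-y)+V_{h'i}(y)\ge r_iD(\tau_i)+V_{h'i}(t_{h'})=V_{h'}(t_{h'})\ge\lambda w(t_{h'})\ge\lambda w(y).$$
The first inequality holds because all these rewards arrive after $y$ and $D$ is nonincreasing. The equality holds because $i$ is used at $h'$ with positive probability. Averaging proves (8).

*Step 2: $\lambda=1$.* Let $h$ be a history with $w(t_h)>0$, so that $j$ is available at $h$. Move the time origin to $t_{hj}=t_h+\tau_j$. By (8), Lemma 4 applies to $R_{hj}$ and to the part of $\lambda Q$ after that time. With $s=\tau_j$, it gives
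$$V_{hj}(t_h)\ge\lambda\int_{(t_{hj},\infty)}D(t-t_h)\,Q(dt)\ge\lambda\big(w(t_h)-cI(\tau_j)\big).$$
Now (2) yields
$$V_h(t_h)\ge\lambda w(t_h)+(1-\lambda)\,cI(\tau_j)\ge\Big(\lambda+(1-\lambda)\frac{cI(\tau_j)}{w(0)}\Big)w(t_h).$$
The resulting bound on $V_h(t_h)$ is trivial when $w(t_h)=0$, so it holds for all $h$. If $\lambda<1$, this contradicts the maximality of $\lambda$.

*Step 3: from utility to reward.* For the empty history, (8) now reads $V_\emptyset(y)\ge w(y)$ for all $y\ge0$. If $H<\infty$, Lemma 4 shows that $R_\emptyset$ has total mass at least $c(H-\tau_j)$.

If $H=\infty$, then $w\equiv cI(\infty)$. Rewards later than $y+K$ contribute at most
$$\varepsilon_K=\max_ir_i\sum_{k\ge0}D(K+k\tau_{\min})$$
to $V_\emptyset(y)$, and $\varepsilon_K\to0$ as $K\to\infty$. Integrating over $y\in[0,Y]$ gives
$$cI(\infty)\,Y\le I(\infty)\,R(Y+K)+\varepsilon_KY.$$
Divide by $Y$, let $Y\to\infty$, and then let $K\to\infty$. ∎

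## Appendix E. Proof of Proposition 2

*Part 1.* Rescale time so that $L=1$, and take $s\in(0,1)$. Let $D(t)-e^{-\beta t}$ equal $\eta$ on $(0,1]$, fall linearly to zero on $[1,1+s]$, and vanish afterwards. Take two actions, with $(\tau_1,r_1)=(1,1)$ and $(\tau_2,r_2)=(s,\eta/(1+\eta))$. If everyone uses action 1, then $F_1=0$ and
$$F_2\le r_2D(s)-\big(D(1)-D(1+s)\big)\le0.$$
This is a stationary equilibrium, and $\mathrm{OPT}/\mathrm{SW}\ge r_2/s$. Take $s$ small.

*Part 2.* Rescale time so that $L=2$, and put $q=e^{-\beta}$ in the new units. Choose $a$ with $2q/(1+q)<a<1$. There are three actions, whose pairs $(\tau_i,r_i)$ are
$$\text{idle }(1,0),\qquad\text{short }(1,a),\qquad\text{long }(2,2).$$
Thus $\mathrm{OPT}=m$.

Let $\pi$ be an infinite sequence of actions, and let $R(y)$ be its reward up to time $y$. For a bounded, nonincreasing, integrable $f\ge0$, define
$$V^f(y)=\int_{(y,\infty)}f(t-y)\,dR(t),\qquad\Phi^\pi_{i,y}(f)=V^f(y)-r_if(\tau_i)-V^f(-\tau_i).$$
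In $\Phi$, the index $y$ ranges over the decision times of $\pi$. Note that $\Phi$ is linear in $f$.

Consider the strategy that follows $\pi$ and restarts it after any deviation, in the manner of Abreu [1]. It is subgame-perfect for $D$ if $\Phi^\pi_{i,y}(D)\ge0$ for all $i$ and $y$.

For $p\in(0,1)$, put
$$\Psi^\pi_{i,y}=p(y+\tau_i)-R(y)-r_i.$$
Call $(f,\pi)$ *$p$-good* if $\pi$ is eventually periodic with average reward below $p$, and
$$\inf_{i,y}\big[\Phi^\pi_{i,y}(f)+\varepsilon\Psi^\pi_{i,y}\big]>0\quad\text{for all sufficiently small }\varepsilon>0.\tag{9}$$
When $\pi$ is eventually periodic with average reward below $p$, we have $\Psi^\pi_{i,y}\to\infty$ as $y\to\infty$. So $\Psi^\pi$ is bounded below, and $\inf\Phi^\pi(f)>0$ implies (9).

*Initial pair.* Let $f(t)=e^{-\beta t}$, let $\pi$ repeat the short action, and take $p\in(a,1)$. For the idle action, $\Phi=aq>0$. For the long action, $\Phi=a(q+q^2)-2q^2>0$. For the short action, $\Phi=0$ and $\Psi=(p-a)(y+1)\ge p-a$. So this pair is $p$-good.

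*Claim.* Let $(f,\pi)$ be $p$-good, and let $g'\in(p^2,1)$ be rational. For every sufficiently small $\varepsilon>0$, there are an integer $W$ and an eventually periodic $\pi'$ with average reward $g'$ such that
$$\inf_{i,y}\Phi^{\pi'}_{i,y}(f+\varepsilon B_W)>0,\qquad\text{where }B_W(t)=(1-t/W)_+.$$

To prove the claim, denote the infimum in (9) by $3\zeta$. Let $C$ bound $|\Phi(f)|$ over all sequences, actions and times. Choose $Y_0$ such that $\varepsilon\Psi^\pi_{i,y}\ge C+3\zeta$ for all $i$ and all $y\ge Y_0$. Since $f$ is integrable, there is a decision time $Y>Y_0$ with the following property: any change to $\pi$ after $Y$ alters $\Phi_{i,y}(f)$ by at most $\zeta$ for all $y\le Y_0$.

For large $W$, define $\pi'$ in four phases:

1. Follow $\pi$ until time $Y$.
2. Stay idle until time $z=\lfloor(1-p)W\rfloor$.
3. Use the long action until the first decision time that is at least $W$.
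4. Repeat a fixed block of long and idle actions with average reward $g'$.

Let $R'$ be its reward function. For a fixed $y\le Y$,
$$\Phi^{\pi'}_{i,y}(B_W)=\int_{(y,\infty)}\big(B_W(t-y)-B_W(t+\tau_i)\big)\,dR'(t)-\int_{(0,y]}B_W(t+\tau_i)\,dR'(t)-r_iB_W(\tau_i).$$
The first integrand equals $(y+\tau_i)/W$ up to time $W-\tau_i$. It is no larger afterwards, and it vanishes beyond $W+y$. Since $R'(W)=pW+O(1)$, the whole expression tends to $\Psi^\pi_{i,y}$ as $W\to\infty$. There are finitely many decision times $y\le Y$. So, for large $W$,
$$\varepsilon\Phi^{\pi'}_{i,y}(B_W)\ge\varepsilon\Psi^\pi_{i,y}-\zeta\quad\text{for all }i\text{ and all }y\le Y.$$
Consequently, $\Phi^{\pi'}_{i,y}(f+\varepsilon B_W)$ is at least $\zeta$ for $y\le Y_0$, and at least $2\zeta$ for $Y_0\le y\le Y$.

For $y>Y$, it suffices to show that $V^{B_W}(y)\ge V^{B_W}(Y)$ along $\pi'$, because then $\varepsilon\Phi^{\pi'}_{i,y}(B_W)\ge C+2\zeta$. For $y\le z$, this holds because no reward arrives in $(Y,z]$. For $y>z$, use the identity
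$$V^{B_W}(y)=\frac1W\int_0^W\big(R'(y+u)-R'(y)\big)\,du.$$
The integrand is at least $g'u-O(1)$, uniformly in $y>z$ and in $W$. So $V^{B_W}(y)\ge g'W/2-O(1)$. On the other hand, $R'(Y+u)-R'(Y)\le(Y+u-z)_+$, so $V^{B_W}(Y)\le p^2W/2+O(1)$. Since $g'>p^2$, the claim follows for large $W$.

*Iteration.* Apply the claim with $p^2<g'<p^{3/2}$. The new pair $(f+\varepsilon B_W,\pi')$ is $p^{3/2}$-good, so the claim can be applied again. After finitely many steps, the average reward is below $\eta$. Choose the successive values of $\varepsilon$ to have sum at most $\eta$. The final function
$$D(t)=e^{-\beta t}+\sum_k\varepsilon_kB_{W_k}(t)$$
is convex, integrable and $\eta$-close to exponential. The final sequence gives a subgame-perfect equilibrium with welfare below $\eta m$. ∎

## Appendix F. Proof of Proposition 3

Power laws are invariant under a change of time unit, so we may take $L=1$. Choose $\gamma\in(\hat\alpha,\alpha)$ and a small $\varepsilon>0$. The long action has sojourn time 1 and reward 1. The short action has sojourn time $\varepsilon$ and reward $\varepsilon^{1+\gamma}$. Agents who always choose the short action generate welfare $\varepsilon^\gamma\,\mathrm{OPT}$.

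Under $D(t)=t^{-\alpha}$, consider any plan that begins with the long action. Inserting one short action in front of it gains
$$\varepsilon^{1+\gamma-\alpha}-\sum_kr_{a_k}\big(D(T_k)-D(T_k+\varepsilon)\big)\ge\varepsilon^{1+\gamma-\alpha}-\varepsilon\alpha\sum_{l\ge1}l^{-1-\alpha}-\varepsilon^{1+\gamma}.\tag{10}$$
For the long actions, we used that the $l$th one ends at time $l$ or later. For the short actions, we used that the intervals $(T_k,T_k+\varepsilon]$ are disjoint and lie beyond time 1. Since $\gamma<\alpha$, the gain is positive for small $\varepsilon$.

*Naive agents.* We first check that an optimal plan exists. Put $\tilde D(t)=D(\max(t,\varepsilon))$ and $T_0=0$, and define
$$\ell_k=\int_{T_{k-1}}^{T_k}\tilde D(t)\,dt-r_{a_k}D(T_k)\ge0.$$
The utility collected by time $T$ is $\int_0^T\tilde D-\sum_{T_k\le T}\ell_k-o(1)$. So plans are ranked by their total loss $\sum_k\ell_k$. This loss is lower semicontinuous on the compact space $A^{\mathbb N}$, and it is finite for the plan that repeats the long action. It therefore attains a finite minimum. By (10), every optimal plan begins with the short action, so a naive agent chooses that action every time.

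*Partially naive agents.* Under $t^{-\hat\alpha}$, repeating the long action is a stationary equilibrium for small $\varepsilon$. Indeed, the gain from the short action is at most
$$\varepsilon^{1+\gamma-\hat\alpha}-\big(1-(1+\varepsilon)^{-\hat\alpha}\big),$$
which is negative because $\gamma>\hat\alpha$. By (10), a self who discounts by $t^{-\alpha}$ and expects this continuation strictly prefers the short action. So she too chooses it every time.

Taking $\varepsilon^\gamma\le\eta$ completes the proof. ∎
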